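# Bound Constraints Cost Polylogarithmically Many Unconstrained Solves When a Convex Objective Is Randomly Rotated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be any closed proper convex function on $R^n$, let $c,b_1,b_2$ be any fixed vectors, and let $U$ be a uniformly random orthogonal matrix. We show that $\min\{f(Ux)+c'x\mid b_1\le x\le b_2\}$ can be solved to accuracy $\varepsilon$, except with probability $\delta$, by $(\log(nR/\varepsilon\delta))^{O(1)}$ exact unconstrained minimizations of $f(Ux)$ plus a diagonal quadratic. Here $R$ bounds the rectangle, the vector $c$ and an optimal subgradient. No smoothness, conditioning or nondegeneracy is assumed, and $\partial f$ may be replaced by any maximal monotone operator. For linear and quadratic programs each minimization is one linear system. The exponent of the logarithm is large.

## 1. Introduction

This paper concerns the problem

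$$\text{minimize } f(Ux)+c'x\quad\text{subject to } b_1\le x\le b_2,\tag{1}$$

where $f$ is closed, proper and convex, and $U$ is orthogonal. Bertsekas [1] started from the expectation that bounds on the variables should add little to the cost of unconstrained minimization. His projected Newton method found thousands of binding constraints in a few iterations, but his analysis gives no bound on the number of iterations. To make the expectation quantitative we count problems of the form

$$\text{minimize } f(Ux)+\tfrac12x'Dx-a'x\quad\text{over } x\in R^n,\tag{2}$$

with $D$ positive and diagonal. When $f$ is quadratic, (2) is a Newton system.

For linear and convex quadratic programs, interior methods need $O(\sqrt n\log(1/\varepsilon))$ Newton systems [2], [3]. Up to logarithms, $\sqrt n$ has been lowered to the square root of the rank for linear programs [4], [5], and to $n^{1/3}$ for M-matrices [6]. The recent method of [7] inverts only logarithmically many matrices, but follows each inversion by roughly $n$ coordinate steps. The probabilistic analyses in [8], [9] retain a power of $n$, and the logarithmic estimate in [10] is heuristic.

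We prove that polylogarithmically many problems (2) suffice for *every* $f$, $c$ and rectangle, for most orientations $U$. The argument has three parts.

1. Let $(x^0,s^0)$ and $(x,s)$ be the point–gradient pairs that solve two barrier problems. For some scalar $t$, the vector $x-ts$ is a combination of $x^0$ and $s^0$ plus a remainder that behaves like a Gaussian vector.
2. A weighted central path of polylogarithmic total weight makes this remainder harmless in every coordinate.
3. The combination of $x^0$ and $s^0$ can still carry many variables to or from their bounds. We locate it by cutting planes in $R^5$.

Asymptotic Gaussian descriptions of minimizers for rotationally invariant least squares come from message passing [11], [12]. For Gaussian data, see the Kac–Rice analysis in [13] and the treatment of successive minimizers in [14]. We need a bound in finite dimension that loses only a polynomial factor in the condition number. We derive it from the finite free convolution formula of [15]. Weights that depend contractively on the iterate are due to [4], [5]. Proposition 2 extends a standard inequality for central paths (see [16]), and our innermost iteration has the projected form of [1].

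The result concerns an average over orientations. It does not bound the iterations of the algorithm in [1], and we make no claim of practical efficiency.

In §2 we state the result and introduce the barrier problems. Section 3 contains the probabilistic argument, §4 the algorithm, and §5 some applications. A prime denotes transposition and $|\cdot|$ the Euclidean norm. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ are absolute.

## 2. The main result and a family of barrier problems

Let $F$ be maximal monotone on $R^n$; for (1) take $F=\partial f$. Write $F_U(x)=U'F(Ux)$ and $X=\{x\mid b_1\le x\le b_2\}$. An *$\varepsilon$-solution* is a pair $(x,s)$ with

$$s\in F_U(x),\qquad \operatorname{dist}(x,X)\le\varepsilon,\qquad (s+c)'(x-z)\le\varepsilon\quad\forall z\in X.\tag{3}$$

A *solution* is a $0$-solution. For (1), condition (3) implies that the objective at $x$ exceeds the optimal value by at most $\varepsilon$.

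A *solve* takes a positive diagonal matrix $D$ and a vector $a$. It returns the unique pair with $s\in F_U(x)$ and $s+Dx=a$. For $F=\partial f$ this is (2). We use two assumptions.

**(A)** *The data $F,c,X$ are fixed, and $U$ has Haar distribution on the orthogonal group. Both $c$ and $X$ lie in the ball of radius $R\ge1$ about the origin.*

**(B)** *There is a solution $(x^*,s^*)$ with $|s^*|\le R$.*

Assumption (B) may depend on $U$. It holds for all $U$ if $f$ is $R$-Lipschitz on the ball of radius $2R$.

**PROPOSITION 1 (main result).** *Let $\varepsilon,\delta\in(0,\frac12)$ and $L=\log_2(nR/\varepsilon\delta)$. There is a randomized algorithm that receives $c,X,R,\varepsilon,\delta$, accesses $F_U$ only through solves, and uses $L^{O(1)}$ of them. Under (A), the probability that (B) holds and the output is not an $\varepsilon$-solution is at most $\delta$.*

The proof occupies §§2–4. Put $T=\lceil C_0L\rceil$ with $C_0$ a large constant. The stepsize $\mu\le T^{-5}$ will be a fixed negative power of $T$. The letter $K$ denotes quantities $T^{O(1)}$ whose exponents do not depend on $\mu$. Constants in bounds $e^{O(L)}$ will not depend on $C_0$, so these bounds may be assumed smaller than $e^T$.

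*Small dimensions.* Suppose $n<T^6$. For the solve with $D=I$, put $r(a)=x-[x-s-c]_X$, where the bracket is projection on $X$. The map $a\mapsto a-r(a)$ is nonexpansive [17] and fixes $a^*=x^*+s^*$. Hence $r(a)'(a-a^*)\ge|r(a)|^2/2$, and the corresponding cut through $a$ retains the ball of radius $|r(a)|/2$ about $a^*$. In $O(n^2L)$ solves the ellipsoid method finds $a$ with $|a|\le3R$ and $|r(a)|\le\varepsilon/(10R)$. This gives (3). From now on $n\ge T^6$.

*Normalization.* Multiply $x,s,c$ by $n^{-4}/R$. It suffices to reach accuracy $\varepsilon_1=\varepsilon n^{-8}R^{-2}$. Put $\gamma_0=\varepsilon_1/n^2$ and $\nu=\gamma_0/n^4$.

The algorithm draws independent vectors $q_1,q_2\sim N(0,\nu^2I_{2n})$. It translates the graph of $F_U$ by $q_1$ and the pair $(X,-c)$ by $q_2$. We keep the same notation for the translated data. The matrix $U$ is independent of $q_2$ and of the image of $q_1$ under $\operatorname{diag}(U,U)$, so conditionally on these vectors we again have model (A).

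Except with probability $e^{-n}$ we have $|q_1|,|q_2|\le n\nu$. We assume this and (B). An $\varepsilon_1/2$-solution with $|s|\le6n$ then translates back to an $\varepsilon_1$-solution. The translated pair $(x^*,s^*)$ lies on the graph, has norm $O(n^{-4})$, and is within $2n\nu$ of satisfying the optimality conditions on $X$.

*Barrier problems.* A *curve* is a locally Lipschitz function $\psi:(0,\infty)\to(0,\infty)$ with

$$\frac1{2T}\le-\frac{d\log\psi}{d\log u}\le2T.\tag{4}$$

Maxima and minima of curves are curves. Let $\gamma\in[\gamma_0,1]$, and let $m_i,\ell_i$ be the midpoint and half-length of $(b_{1i}-\gamma,\,b_{2i}+\gamma)$. Given curves $\psi_i$, define on this interval

$$g_i(x)=\frac{\ell_i^2-(x-m_i)^2}{2\ell_i},\qquad \chi_i(x)=\frac{m_i-x}{\ell_i},\qquad \sigma_i(x)=\psi_i(g_i(x))\chi_i(x)-c_i.$$

Thus $\chi_i$ is the derivative of $g_i$. The *barrier problem* asks for $p=(x,s)$ with $s=\sigma(x)\in F_U(x)$. Write

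$$u_i=g_i(x_i),\quad v_i=\psi_i(u_i),\quad w_i=u_iv_i,\quad \theta_i=\log(u_i/v_i),\quad G=\sum_iw_i.$$

The distance from $x_i$ to the nearer endpoint is at most $2u_i$. Since $\chi_i^2+2u_i/\ell_i=1$, (4) gives

$$\frac{v_i}{2Tu_i}\le-\frac{d\sigma_i}{dx_i}\le\frac{2Tv_i}{u_i}.\tag{5}$$

The operator $-\sigma$ is maximal and strongly monotone, and its open domain contains $x^*$. By the sum theorem [18], the barrier problem has a unique solution.

We have $g_i(x_i^*)\ge\gamma/4$ and $(x^*-x)'(s^*+c)\le\gamma$. Monotonicity and the concavity of $g_i$ give $0\le\sum_iv_i(u_i-\gamma/4)+\gamma$, that is,

$$\sum_iv_i\le4G/\gamma+4.\tag{6}$$

All our problems will have $w_i\ge\gamma/n$. Hence

$$G\le n^2\gamma\quad\Longrightarrow\quad \gamma/(5n^3)\le u_i\le1,\qquad \gamma/n\le v_i\le5n^2.\tag{7}$$

In what follows, bars mark the quantities belonging to a second barrier problem.

**PROPOSITION 2.** *Let $p,\bar p$ solve barrier problems with $\gamma/\bar\gamma\in[\frac12,2]$. Let $\varphi_i$ be curves such that $f_i=u_i(v_i-\varphi_i(u_i))$ and $\bar f_i=\bar u_i(\bar v_i-\varphi_i(\bar u_i))$ are nonnegative. Put $J_i=|\gamma-\bar\gamma|(v_i+\bar v_i)$ and*

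$$\Delta_i=J_i+(v_i+\bar v_i)(|x_i-\bar x_i|+|u_i-\bar u_i|)+(u_i+\bar u_i)(|s_i-\bar s_i|+|v_i-\bar v_i|).$$

*Then there are numbers $\Phi_i\ge0$ with*

$$\Delta_i\le\Phi_i+\sqrt{w_i\Phi_i},\qquad \sum_i\Phi_i\lesssim T^3\sum_i(f_i+\bar f_i+J_i).\tag{8}$$

*Proof.* Drop the index $i$. Put $h=\bar x-x$ and $Q=h^2(v/2\ell+\bar v/2\bar\ell)$. We have $|g-\bar g|\le2|\gamma-\bar\gamma|$ on both intervals, and

$$\chi h=g(\bar x)-u+h^2/2\ell,\qquad \bar\chi h=\bar u-\bar g(x)-h^2/2\bar\ell.\tag{9}$$

Therefore

$$h(\bar s-s)\le(\bar u-u)(\bar v-v)+2J-Q.\tag{10}$$

Suppose $u\le\bar u$; the other case is symmetric. Put $a=1-u/\bar u$ and $A=(\bar u-u)(v-\varphi(\bar u))$. By (4),

$$1-2Ta\le\varphi(\bar u)/\varphi(u)\le1-a/2T.$$

It follows that $A\ge a^2\bar uv/2T$, that $(\bar u-u)(\bar v-v)\le\bar f-A$, and that

$$\Delta^0:=(v+\bar v)|u-\bar u|+(u+\bar u)|v-\bar v|\lesssim Ta\bar uv+f+\bar f.$$

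Summing (10) and using monotonicity gives $\sum(A+Q)\le2\sum(f+\bar f+J)$.

Let $\Psi=T^3(A+Q+f+\bar f+J)$. The products $\bar uv$, $u\bar v$ and $\bar w$ are at most $w+\Delta^0$. Thus $\Delta^0\lesssim\Psi+\sqrt{\Psi(w+\Delta^0)}$, which implies $\Delta^0\lesssim\Psi+\sqrt{w\Psi}$.

If $|\chi|\ge\frac12$, then (9) gives $v|h|\lesssim\Delta^0+J+Q$. Otherwise $u\ge3\ell/8$, and $v|h|\lesssim\sqrt{wQ}$. The same argument applies to $\bar v|h|$. Finally, $|\bar\chi-\chi|\le(|h|+|\gamma-\bar\gamma|)/\bar\ell$ gives $(u+\bar u)|s-\bar s|\lesssim\Delta^0+v|h|+J$. Take $\Phi$ to be a large constant multiple of $\Psi$. Q.E.D.

*Central solutions.* The index $k$ will range over the integers in $[-T,T]$. For $y\in[-4T,4T]^{2T+1}$ put

$$\tau_k(\theta)=\frac1{1+\exp\big((1-1/T)|\theta-k|-y_k\big)}.$$

The equation

$$uv=\gamma\Big(\frac1n+\sum_k\tau_k(\log(u/v))\Big)\tag{11}$$

defines a curve $v=\psi^{\gamma,y}(u)$, because the logarithm of its right side is $(1-1/T)$-Lipschitz in $\log(u/v)$. The *central solution* with parameters $(\gamma,y)$ uses this curve in every coordinate. It satisfies (7), so $|\theta_i|\le T$. We put $N_k=\sum_i\tau_k(\theta_i)$, so that $G=\gamma(1+\sum_kN_k)$.

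*Guarded solutions.* Fix a central solution $p^0$, called the *base*, and define the row vectors

$$A_i^1=(x_i^0,s_i^0,-c_i,-b_{1i},1),\qquad A_i^2=(x_i^0,s_i^0,-c_i,-b_{2i},-1).$$

For each $k$ let $B_k\subset R^5$ be a polytope symmetric about $0$, with at most $70T$ facets. It must contain the ball of radius $e^{-2T}$ and lie in the cube of half-side $e^{2T}$. Define the *widths*

$$\beta_{ki}=\iota(w_i^0/\gamma^0)\,\min_{j=1,2}\ \max_{\pi\in B_k}|A_i^j\pi|,$$

where $\iota$ is $1$ on $[0,\frac18]$, is $0$ on $[\frac14,\infty)$, and is linear in between. A positive width $\beta=\beta_{ki}$ defines the *guard curve*

$$\psi_{ki}(u)=\beta e^{-k}\min\{(u/\beta)^{-1/T},(u/\beta)^{-T}\}.$$

A *guarded solution* with parameters $(\gamma,y)$ uses the curves $\psi_i=\max\{\psi^{\gamma,y},\max_k\psi_{ki}\}$. It satisfies

$$u_i+e^kv_i\ge\beta_{ki}.\tag{12}$$

On a guard curve $uv\le\beta^2e^{-k}\le e^{O(T)}$. By (6), all $u_i,v_i$ are therefore at least $e^{-O(T)}$. Considering $u\le\beta$ and $u>\beta$ separately, we find an absolute constant $C_1$ such that, at any guarded solution and for any of these guard curves,

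$$\psi_{ki}(u_i)\ge v_i\quad\Longrightarrow\quad u_i+e^kv_i\le C_1\beta_{ki}.\tag{13}$$

Call $i$ *exposed for $k$* if $u_i+e^kv_i\le4C_1\beta_{ki}$. Let $W$ be the sum of $w_i$ over the indices exposed for some $k$. Let $P$ be the sum of $w_i$ over the indices with $v_i>\psi^{\gamma,y}(u_i)$. By (13), $P\le W$. If $P=0$, the solution is central.

Two parameter pairs are *adjacent* if $|\log(\gamma/\bar\gamma)|+\|y-\bar y\|_\infty\le\mu$.

**PROPOSITION 3.** *Let $p,\bar p$ be central or guarded solutions with adjacent parameters, and let $G\le T^6\gamma$. Put $\eta=0$ if the parameters coincide and $\eta=\mu\gamma$ otherwise.*

(a) *In Proposition 2 we can achieve $\sum_i\Phi_i\le K(P+\bar P+\eta)$.*

(b) *If $\bar\beta_{ki}\le(1+T^{-5})\beta_{ki}$ for all $k,i$, then $\bar P\le K(W+\eta)$.*

*Proof.* The two central curves differ by a factor of at most $1+\kappa$, where $\kappa=O(T\eta/\gamma)$. For any choice of the $\varphi_i$ we have $\bar w_i\le w_i+\Delta_i\le2w_i+2\Phi_i$. By (6), $\sum J_i\lesssim(\eta/\gamma)(G+\gamma+\sum\Phi_i)$.

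(a) Let every $\varphi_i$ be the minimum of the two central curves. Then
$$\sum(f_i+\bar f_i)\lesssim P+\bar P+\kappa\Big(G+\sum\Phi_i\Big).$$
Insert this in (8) and absorb the terms in $\sum\Phi_i$, using $\mu\le T^{-5}$.

(b) If $i$ is not exposed at $p$, then (13) shows that $\bar\psi_i(u_i)$ is within a factor $1+\kappa$ of $v_i$. Take $\varphi_i=\bar\psi_i/(1+\kappa)$, so that $f_i+\bar f_i\lesssim\kappa(w_i+\bar w_i)$.

If $i$ is exposed, take $\varphi_i=\bar\psi_i/(1+\kappa+3T^{-4})\le\psi_i$. Then $f_i\le w_i$ and $\bar f_i\lesssim T^{-4}\bar w_i$. Absorbing as before gives $\sum\Phi_i\le K(W+\eta)$.

Suppose $i$ contributes to $\bar P$ but is not exposed at $p$. Then $\bar u_i+e^k\bar v_i\le\frac12(u_i+e^kv_i)$ for some $k$. Hence $\Delta_i\ge w_i/2$, so $\Phi_i\ge w_i/8$ and $\bar w_i\lesssim\Phi_i$. Thus $\bar P\lesssim W+\sum\Phi_i$. Q.E.D.

## 3. Solutions under a random rotation

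Let $e_j(H)$ denote the sum of the principal minors of order $j$ of $H$.

**PROPOSITION 4.** *Let the $d\times d$ matrix $H$ have positive definite symmetric part. Let $D$ be symmetric positive semidefinite and $V$ be Haar. Then $Y=\det(V'HV+D)$ satisfies*

$$\mathbb EY=\sum_{j=0}^d\frac{e_j(H)e_{d-j}(D)}{\binom dj},\qquad (\mathbb EY^2)^{1/2}\le(d+1)\,\mathbb EY.$$

*Proof.* In an eigenbasis of $D$, $Y$ is a nonnegative combination of principal minors of $V'HV$. A minor $Y_j$ of order $j$ has mean $e_j(H)/\binom dj$, which gives the first formula (cf. [15]). By Minkowski's inequality it remains to prove

$$\mathbb EY_j^2\le(\mathbb EY_j)^2\prod_{i=1}^j(1+2/i),$$

since the product is at most $(j+1)^2$.

Take $Y_j$ to be the leading minor, and condition on the first column $u$ of $V$. The Schur complement on $u^\perp$ again has positive definite symmetric part, so induction on $j$ applies to it.

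The conditional mean of $Y_j$ is proportional to $q(u)=e_j((I+uu')H)-e_j(H)$, the sum of the minors that contain the first index. On the unit sphere $q$ is a quadratic form, because $e_j(H+\lambda uu'H)$ is affine in $\lambda$. Its values lie in $[0,e_j(H)]$ and its trace is $je_j(H)$. If $Q$ is its symmetric matrix, then

$$\mathbb Eq^2=\frac{(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2}{d(d+2)}\le(1+2/j)(\mathbb Eq)^2.$$

This completes the induction. Q.E.D.

For $\Lambda\ge n$, call a pair of maps $(S,\sigma)$ on $R^n$ *$\Lambda$-regular* if:

- $S$ and $-\sigma$ are $\Lambda$-Lipschitz and strongly monotone with modulus $1/\Lambda$;
- $|S(0)|,|\sigma(0)|\le\Lambda$;
- $\sigma$ is a gradient.

We use the following *stability estimate* for such a $\sigma$. Suppose a monotone graph contains $(x^\circ,\sigma(x^\circ))$ and passes within $\rho$ of $(x,\sigma(x))$. Then $|x-x^\circ|\le\Lambda^{O(1)}\rho$. This follows by expanding the monotonicity inequality.

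**PROPOSITION 5.** *Let $(S,\sigma)$ be $\Lambda$-regular, let $V$ be Haar, and let $s=\sigma(x)=V'S(Vx)$. Let $Z\subset R^n\setminus\{0\}$ be a Borel cone occupying a fraction $\omega$ of the unit sphere. Except with probability $\Lambda^{O(1)}\omega+e^{-n}$, there are $z\notin Z$ and $t>0$ with*

$$|\log t|=O(\log\Lambda),\qquad |x-ts-z|\le(1+t)/\Lambda.$$

*Proof.* Let $q\in R^{2n}$ be independent of $V$, with density $\phi(q)\propto\exp(-|q|/\nu_1)$. Here $\nu_1=\Lambda^{-O(1)}$ is small. Define $\tilde x$ and $\xi$ by

$$(\tilde x,\tilde s)+q=(V'\xi,V'S(\xi)),\qquad \tilde s=\sigma(\tilde x).$$

Except with probability $e^{-n}$ we have $|q|\le8n\nu_1$. By stability, $(\tilde x,\tilde s)$ then has norm $\Lambda^{O(1)}$ and is within $1/(2\Lambda)$ of $(x,s)$.

If $|\tilde x|$ or $|\tilde s|$ is below $1/(4\Lambda)$, the conclusion holds with $z=0$ and with $t$ small or large, respectively. In the remaining case we bound the probability that $\tilde x-t\tilde s\in Z$ for all $t$ in the stated range.

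Let $H(\xi)$ and $-D(\tilde x)$ be the Jacobians of $S$ and $\sigma$. By a bi-Lipschitz change of variables, $(V,\tilde x,\xi)$ has density

$$\phi(V'\xi-\tilde x,\;V'S(\xi)-\tilde s)\,\det(V'HV+D)\tag{14}$$

with respect to Haar and Lebesgue measure.

First average over $V$ with $V'\xi$ and $V'S(\xi)$ fixed. This leaves a Haar rotation in dimension $d=n-2$. Compressing the determinant to this subspace changes it by a factor $\Lambda^{\pm O(1)}$, the determinant of a $2\times2$ Schur complement. So Proposition 4 applies.

For $0\le j\le d$ put $\lambda_j=(j+\frac12)/(d-j+\frac12)$. Then $j$ is a mode of the binomial law with odds $\lambda_j$, so $\binom dj\lambda_j^j\ge(1+\lambda_j)^d/(d+1)$. For every positive $t\le\Lambda^{O(1)}$, the $j$th term in Proposition 4 is consequently at most

$$\Lambda^{O(1)}\frac{\det(I+\lambda_jtH)\det(I+tD)}{((1+\lambda_j)t)^n}.\tag{15}$$

We have used that neither determinant increases under compression.

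Fix $j$, and write $\lambda=\lambda_j$, $z=\tilde x-t\tilde s$ and $\hat z=\tilde x+\lambda t\tilde s$. By (14) and (15), the $j$th contribution to the density of $\tilde x$ is at most $\Lambda^{O(1)}\det(I+tD)J_t(z,\hat z)$, where

$$J_t(z,\hat z)=\mathbb E_V\!\int\phi_t\big(V'(\xi-tS(\xi))-z,\ V'(\xi+\lambda tS(\xi))-\hat z\big)\det(I+\lambda tH)\,d\xi.$$

Here $\phi_t$ is the density of $q$ in the coordinates $(z,\hat z)$. The function $J_t$ has three properties.

1. It is invariant under simultaneous rotation of its two arguments.
2. Its logarithm is $1/\rho$-Lipschitz for some $\rho=\Lambda^{-O(1)}$, because this holds for $\phi_t$.
3. We have $\int J_t(z,\hat z)\,dz=1$. To see this, integrate in $z$ and then substitute $\xi\mapsto\xi+\lambda tS(\xi)$.

We are free to choose $t$ as a function of $\tilde x$. The quadratic equation $z'\hat z=0$ has a positive root $t_*$ within a factor $2n$ of $|\tilde x|/|\tilde s|$. Round it to a grid of $\Lambda^{O(1)}$ values, fine enough that $(z,\hat z)$ is within $\rho$ of the orthogonal pair $(z_*,\hat z_*)$ belonging to $t_*$.

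The function $J_t(\cdot,\hat z_*)$ is constant on a sphere of dimension $n-2$ and radius $|z_*|$ through $z_*$. Integrating over a tube of width $O(\rho)$ about this sphere gives

$$J_t(z,\hat z)\lesssim\big(\rho^2a_{n-1}|z|^{n-2}\big)^{-1},$$

where $a_m$ is the area of the unit sphere in $R^m$.

For each grid value, the map $\tilde x\mapsto z$ is injective with Jacobian $\det(I+tD)$. The integral of the last bound over $Z\cap\{|z|\le\Lambda^{O(1)}\}$ is at most $\Lambda^{O(1)}\omega$, since $a_n\lesssim a_{n-1}$. Sum over the grid and over $j$. Q.E.D.

We now apply this result conditionally on the base.

**PROPOSITION 6.** *Except with probability $e^{-T}$, the following holds for every base $p^0$ and every guarded solution $\bar p$ over it with $\bar G\le n^2\bar\gamma$. There are $t\in[e^{-T},e^T]$ and $\alpha_1,\alpha_2\in[-e^T,e^T]$ such that $z=\bar x-t\bar s-\alpha_1x^0-\alpha_2s^0$ satisfies*

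$$\|z\|_\infty\le T^2\sum_i\tau_k(\theta_i^0)\,\big|\bar x_i-x_i^0-t(\bar s_i-s_i^0)\big|+(1+t)\gamma_0n^{-5}\tag{16}$$

*for each $k$ with $N_k\ge T^4/2$. Here $\tau_k$ and $N_k$ refer to the base. The widths may also be formed from an approximation of $p^0$ with error $e^{-T^2}$.*

*Proof. Reduction to a net.* Replace each $\psi_i$ by $\min\{\psi_i,10n^2\}$, with value $10n^2$ for $u\le0$. By (7) this does not change the solutions concerned. The map $\sigma$ is now defined on $R^n$ and meets the regularity requirements with $\Lambda=e^{O(L)}$.

On bounded sets, $\sigma$ depends with Lipschitz constant $e^{O(T)}$ on the base, the parameters and the facets of the $B_k$. The parameters and facets comprise $O(T^2)$ real numbers. By stability, it suffices to prove the assertion with some slack on a net of $e^{O(T^3)}$ points. We show that each point fails with probability $e^{-\Omega(T^4)}$.

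*The base spans a plane.* The vector $p^0-q_2$ is a function of $U$ and $q_1-q_2$. Given these, $q_2$ is Gaussian with covariance $\nu^2I/2$. Any fixed unit combination of $x^0$ and $s^0$ thus has norm at least $2\nu$, except with probability $e^{-\Omega(n)}$. A net on the unit circle shows that the least singular value of $[x^0\ s^0]$ is at least $\nu$, with the same order of failure probability.

*Conditioning on the base.* Replace $F$ by $S=(F^{-1}+\nu_2I)^{-1}+\nu_2I$, and perturb the base problem as in Proposition 5. Take the regularization and the perturbation of size $e^{-O(T)}$, with constants as large as needed. Except with probability $e^{-n}$, the resulting point $\hat p=(V'\xi,V'S(\xi))$, with $V=U$, differs negligibly from $p^0$.

Condition on $\tilde x,\xi,\hat p$. We may assume that $\hat p$ satisfies (7) and the singular value bound up to a factor $2$. Let $M$ be the plane spanned by its two components.

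By (14), the restriction of $U$ to $M^\perp$ has density proportional to $\det(U'HU+D)$ with respect to Haar measure. Up to a factor $e^{O(T)}$ this is the compressed determinant. By Proposition 4 and Cauchy–Schwarz, an event of Haar measure $\omega$ has conditional probability at most $e^{O(T)}\sqrt\omega$. We may therefore treat the restriction as Haar.

Form the guarded curves and the numbers $\hat\tau_{ki}\approx\tau_k(\theta_i^0)$ from $\hat p$. They are now fixed.

*The exceptional cone.* A superscript $\perp$ denotes projection on $M^\perp$. Call $\zeta\in R^n$ *typical* if $\|\zeta\|_\infty\le T^2/2$, $|\zeta^\perp|\ge1$, and

$$\min_{a\in M}\sum_i\hat\tau_{ki}|a_i+\zeta_i|\ge1\quad\text{whenever }\sum_i\hat\tau_{ki}\ge T^4/4.\tag{17}$$

A standard Gaussian vector is typical except with probability $e^{-\Omega(T^4)}$. Only (17) needs comment. Its minimum is attained at a vector $a$ determined by two equations $a_i+\zeta_i=0$. For each of the at most $n^2$ pairs, condition on these two coordinates. Then apply Markov's inequality, using $\mathbb E\exp(-\tau|a_i+\zeta_i|)\le e^{-\Omega(\tau)}$ for $\tau\in[0,1]$.

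Let $Z\subset M^\perp$ consist of the vectors that are not of the form $\rho\zeta^\perp$ with $\rho\ge0$ and $\zeta$ typical. Its spherical measure is $e^{-\Omega(T^4)}$.

*The guarded problem.* Regularize $F$ in this problem too, now with a parameter $e^{-O(L)}$. Fix the component of $\bar x$ in $M$ and project the equation on $M^\perp$. This gives an $e^{O(L)}$-regular pair in dimension $n-2$.

Apply Proposition 5 on a net of $e^{O(L)}$ values of the fixed component. By stability we obtain $t=e^{\pm O(L)}$, $\rho\ge0$, a typical $\zeta$ and $a\in M$ with

$$|\bar x-t\bar s-a-\rho\zeta|\le(1+t)\gamma_0n^{-7}.$$

Since $|\zeta^\perp|\ge1$, both $\rho$ and $|a|$ are $e^{O(L)}$. By the singular value bound, so are the coefficients $\alpha_1,\alpha_2$ of $a$.

Up to a negligible error, $x^0-ts^0$ lies in $M$. Hence (17) bounds $\rho$ by twice the sum in (16), plus $O((1+t)\gamma_0n^{-6})$. Together with $\|\zeta\|_\infty\le T^2/2$, this gives (16). Q.E.D.

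## 4. The algorithm and its complexity

We assume the conclusion of Proposition 6. The rest of the argument is deterministic.

*The projected iteration.* Consider a barrier problem whose solution satisfies (7), and let $\hat x$ be a guess. Let $[\cdot]^\#$ denote projection on the rectangle $|x_i-\hat x_i|\le\hat u_i/(10T)$. Put $D=4T\operatorname{diag}(\hat v_i/\hat u_i)$ and iterate

$$x^{(j+1)}=\Big[(F_U+D)^{-1}\big(\sigma(x^{(j)})+Dx^{(j)}\big)\Big]^\#.\tag{18}$$

Each step uses one solve. On the rectangle, $v_i/u_i$ is within a factor $2$ of $\hat v_i/\hat u_i$. By (5), iteration (18) contracts by the factor $1-1/(16T^2)$ in the norm defined by $D$. Call the guess *good* if its rectangle contains the solution, which is then the fixed point.

We discard guesses with some $\hat v_i>10n^2$ and run $O(T^4)$ steps from each of the others. We accept a run if its last solve returns a point within $e^{-3T^2}$ of $x^{(j)}$. Every good guess is accepted. By strong monotonicity, every accepted run gives the solution to within $e^{-T^2}$.

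Such errors are negligible against the scales $e^{\pm O(T)}$ used below, and all tests have slack. We therefore write the computed solutions as exact.

*Transfer to adjacent parameters.* Let $p^0$ be a known central solution with parameters $(\gamma,y)$ such that

$$T^4/2\le N_k\le2T^4\quad\forall k.\tag{19}$$

The transfer enlarges the guards gradually, changes the parameters, and then removes the guards.

A *cut* at a guarded solution $p$ with $W>0$ is made as follows. Choose the $k$ whose set $I$ of exposed indices has the largest weight $w(I)=\sum_{i\in I}w_i$. Then $w(I)\ge W/(2T+1)$. Let $A_i$ be the row $A_i^j$ of the endpoint nearer to $x_i$, and define the seminorm

$$\|\pi\|=\frac1{w(I)}\sum_{i\in I}\frac{w_i|A_i\pi|}{u_i+e^kv_i}.$$

Choose five points of $B_k$ with the largest absolute determinant. Every point of $B_k$ is a combination of them with coefficients in $[-1,1]$. Since the indices in $I$ are exposed, one of the five points, say $\pi_1$, has $\|\pi_1\|\ge1/(20C_1)$. Let $\phi$ be a subgradient of the seminorm at $\pi_1$, and intersect $B_k$ with the slab

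$$|\phi'\pi|\le\|\pi_1\|/10.$$

This at least halves the volume. Indeed, the central section parallel to the slab is the largest one, and $B_k$ contains the double cone over it with vertices $\pm\pi_1$.

**Phase 1 (old parameters).** Start with $E=\gamma e^{-4T}$ and with each $B_k$ equal to the cube of half-side $e^{-2T}$. The guarded solution is then $p^0$, with $W=0$. Repeat the following until $E=\m\gamma$, where $\m=\mu$:

1. Multiply $E$ and all $B_k$ by $\min\{1+T^{-5},\mu\gamma/E\}$, and compute the guarded solution.
2. While $W>E$, make a cut and recompute the guarded solution.

**Phase 2 (new parameters).** Compute the guarded solution. While $W>0$, replace $E$ by $\min\{E,W\}$, make a cut, and recompute.

The guarded solutions are computed by (18) from a list of guesses. The first guess is $x^0$. The others are indexed by:

- an index $k$;
- a number $\hat t\in[e^{k-1},e^{k+1}]$ on a grid of relative mesh $T^{-3}$;
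- a point $\hat\pi$ of a set whose translates of $T^{-3}B_k$ cover $\Gamma B_k$.

Here $\Gamma$ is a fixed power of $T$, and $(3\Gamma T^3)^5$ points $\hat\pi$ suffice. If $w_i^0>\gamma/8$, set $\hat x_i=x_i^0$. Otherwise take the $j$ attaining the minimum in $\beta_{ki}$, let $b$ be the corresponding endpoint of the enlarged interval, and solve the scalar equation

$$\hat x_i-b-\hat t\,\psi_i(g_i(\hat x_i))\chi_i(\hat x_i)=A_i^j\hat\pi.\tag{20}$$

**PROPOSITION 7.** *For suitable fixed powers $\Gamma$ and $\mu$ of $T$, the transfer computes the new central solution with $T^{O(1)}$ solves.*

*Proof. Number of steps.* Each slab contains the ball of radius $e^{-2T}$, and the total enlargement is at most $e^{4T}$. Comparing volumes, each $B_k$ is cut at most $30T$ times. The polytopes thus stay in the class allowed in §2, and only $O(T^6)$ guarded problems arise. At termination $P\le W=0$, so the final solution is central. It remains to show that every list contains a good guess.

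*The guards have small weight.* Let $\bar p$ be the solution to be computed. Apply Proposition 3(b), comparing $\bar p$ with an earlier solution chosen as follows.

- In Phase 1, take the last solution before the latest enlargement.
- In Phase 2, take the solution at which $E$ was last lowered. If $E$ has not been lowered, take the last solution of Phase 1.

In each case we get

$$\bar P\le KE.\tag{21}$$

This stays true if $E$ is then lowered to $\bar W\ge\bar P$. Proposition 3(a) and Cauchy–Schwarz now give

$$\sum_i\Delta_i(p^0,\bar p)\le K\sqrt\mu\,\gamma.\tag{22}$$

For small $\mu$, (19) and (22) imply $\bar G\le T^6\bar\gamma$. This justifies the later uses of Proposition 3 and makes Proposition 6 applicable.

*The remainder is small.* Take $t,\alpha_1,\alpha_2,z$ from Proposition 6, and let $k$ be the integer nearest to $\log t$. Write $d_i=u_i+tv_i$ at each solution, and put $\omega^2=\gamma e^{y_k+k}$.

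The quantity $e^{-|\theta_i-k|}$ is within a constant factor of $tw_i/d_i^2$. At the base $|\theta_i^0-k|\le2T$, so

$$\gamma\tau_k(\theta_i^0)\lesssim w_i^0\min\{1,(\omega/d_i^0)^2\}\le w_i^0\omega/d_i^0.$$

Also $|\bar x_i-x_i^0-t(\bar s_i-s_i^0)|\le\Delta_id_i^0/w_i^0$. By (22), the sum in (16) is at most $K\sqrt\mu\,\omega$.

If $w_i^0\le\gamma/4$, then $\bar w_i\le\bar\gamma/2$ by (22). The point $(\bar u_i,\bar v_i)$ lies on or above its central curve. Hence $\bar\tau_k(\bar\theta_i)\le\bar w_i/\bar\gamma\le\frac12$, and

$$\bar w_i/\bar\gamma\ge\tfrac12e^{\bar y_k-|\bar\theta_i-k|}\gtrsim e^{y_k}t\bar w_i/\bar d_i^{\,2}.$$

Thus $\omega\lesssim\bar d_i$. For small $\mu$ we conclude that

$$|z_i|\le T^{-3}\bar d_i\qquad\text{whenever }w_i^0\le\gamma/4.\tag{23}$$

Put $\bar\pi=(\alpha_1,\alpha_2,t,1,\bar\gamma)$. For either endpoint $\bar b$ and its row, the definition of $z$ reads

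$$\bar x_i-\bar b-t\bar v_i\bar\chi_i=A_i^j\bar\pi+z_i.\tag{24}$$

*The cuts are valid.* We claim that $\bar p=p^0$ or $\bar\pi\in\Gamma B_k$.

Suppose $\bar p\ne p^0$. Then either we are in Phase 2, or $\bar P\ge\gamma/n$. By (21), $E$ has at some time reached $\gamma e^{-T}$. The initial cube has therefore been enlarged to half-side at least $e^T$, and it contains $\bar\pi$.

Now consider a slab of $B_k$ that was made at a solution $p$ when $E=E_1$, and has since been enlarged by a factor $\lambda\ge1$. By (21) and Proposition 3(a),

$$\sum_i\Phi_i(p,\bar p)\le K\lambda E_1.$$

If the two solutions belong to different phases, this uses $\lambda E_1=\mu\gamma$.

Indices in $I$ have positive width, so (23) applies to them. Then (24) gives $|A_i\bar\pi|\lesssim d_i(1+\Delta_i(p,\bar p)/w_i)$. Since $w(I)\ge E_1/(2T+1)$,

$$|\phi'\bar\pi|\le\|\bar\pi\|\lesssim1+\frac{\sum_i\Phi_i}{w(I)}\le K\lambda.$$

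The enlarged slab has right side at least $\lambda/(200C_1)$. The claim follows for a sufficiently large power $\Gamma$.

*A good guess exists.* If $\bar p=p^0$, the first guess is good. Otherwise choose $\hat t$ nearest to $t$, and choose $\hat\pi$ with $\bar\pi-\hat\pi\in T^{-3}B_k$.

If $w_i^0>\gamma/8$, then (22) gives $|\bar x_i-x_i^0|\le K\sqrt\mu\,u_i^0\le u_i^0/(10T)$.

For the other indices, (12), (23) and (24) show that $\bar x_i$ satisfies (20) with error $O(T^{-3}\bar d_i)$. The left side of (20) is increasing. By (5), its derivative is $\Omega(\bar d_i/T\bar u_i)$ within distance $\bar u_i/(10T)$ of $\bar x_i$. Hence $|\hat x_i-\bar x_i|\lesssim T^{-2}\bar u_i$, and the guess is good. Q.E.D.

*The outer iteration.* At a central solution define $r_k=N_k+y_k-T^4$. While $\gamma>2\gamma_0$, make one of the following changes and perform the transfer:

$$y\leftarrow y-\mu T^{-3}r\quad\text{if }|r|>T^2,\qquad\qquad \gamma\leftarrow e^{-\mu}\gamma\quad\text{otherwise}.\tag{25}$$

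We shall maintain $|r|\le2T^2$. This implies $|y_k|\le3T$ and (19). Indeed, $y_k\ge3T$ would give $N_k\ge n/2$, and $y_k\le-T$ would give $N_k\le1$.

**PROPOSITION 8.** *Let $|r|\le2T^2$, and let $\mu$ be a sufficiently small fixed power of $T$. The first change in (25) multiplies $|r|$ by at most $1-\mu T^{-3}$. The second increases $|r|$ by at most $1$.*

*Proof.* For central solutions with adjacent parameters, Proposition 3(a) gives (22).

If $\Delta_i\le w_i/2$, then $|\bar\theta_i-\theta_i|\lesssim\Delta_i/w_i$. Otherwise $w_i+\bar w_i\lesssim\Delta_i$. In both cases

$$|\bar\tau_k(\bar\theta_i)-\tau_k(\theta_i)|\lesssim\mu\tau_k(\theta_i)+\Delta_i/\gamma.$$

Thus $|\bar N-N|\le K\sqrt\mu\le1$, which proves the second assertion.

Now move $y$ along the segment to $\bar y$, with $\gamma$ fixed. By stability the solution is Lipschitz along the segment. Summing (10) shows that, almost everywhere, $\sum_i\dot u_i\dot v_i\ge0$. This is equivalent to $\sum_iw_i\dot\theta_i^2\le\sum_i\dot w_i^2/w_i$.

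Write $\tau=\tau_k(\theta_i)$ and $Y^2=\sum_{k,i}\dot\tau^2/\tau$. By (11) and Cauchy–Schwarz, $\sum_{k,i}\tau\dot\theta_i^2\le Y^2$. Moreover $\dot\tau=\tau(1-\tau)(\dot y_k+a_{ki}\dot\theta_i)$ with $|a_{ki}|\le1-1/T$. Hence

$$Y^2\le\sum_{k,i}\frac{\dot\tau^2}{\tau(1-\tau)}\le\dot N'\dot y+(1-1/T)Y^2.$$

Along the segment $N_k\le3T^4$, so $|\dot N|^2\le3T^4Y^2$. Integration gives

$$(\bar N-N)'(\bar y-y)\ge|\bar N-N|^2/(3T^5).$$

Since $\bar y-y=-\mu T^{-3}r$, it follows that $r'(\bar N-N)\le-|\bar N-N|^2$. The first assertion now follows by squaring the identity $\bar r=(1-\mu T^{-3})r+\bar N-N$. Q.E.D.

*Proof of Proposition 1.* Start with $\gamma=1$. Put $w_*=(1+(2T+1)T^4)/n$ and $\theta_*=-\log(4w_*)$, and choose $y$ so that $\tau_k(\theta_*)=T^4/n$ for all $k$. Then $|y_k|\le3T$, and the central curve passes through $(\frac12,2w_*)$.

Monotonicity gives

$$\sum_iv_i(x_i-m_i)(x_i-x_i^*)/\ell_i\le|x-x^*|\,|s^*+c|\lesssim n^{-7/2}.$$

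We have $|m-x^*|\lesssim n^{-4}$ and $\ell_i=1+O(n^{-4})$. With (7), this yields $|x-m|\lesssim1/n$. Thus $m$ is a good guess. Also $u_i=\frac12+O(n^{-2})$, so $\theta_i=\theta_*+O(Tn^{-2})$. Consequently $|r|\le|y|+1\le T^2$ at the start.

By Proposition 8 the bound $|r|\le2T^2$ persists, and $O(T^3/\mu)$ changes of $y$ occur between consecutive reductions of $\gamma$. There are $O(L/\mu)$ reductions. By Proposition 7 the total number of solves is $T^{O(1)}=L^{O(1)}$. We stop the algorithm at this budget in any event.

At termination $\operatorname{dist}(x,X)\le2\sqrt n\,\gamma_0$. For $z\in X$, concavity gives

$$(s+c)'(x-z)\le\sum_iv_i\big(u_i-g_i(z_i)\big)\le G\le2n\gamma_0.$$

By (6), $|s|\le6n$. This is the required $\varepsilon_1/2$-solution. The excluded events have total probability at most $e^{-n}+e^{-T}\le\delta$. Q.E.D.

## 5. Applications

*Linear programs.* Let $A$ be a random matrix of any shape whose law is invariant under right multiplication by orthogonal matrices. An example is a matrix with independent standard Gaussian entries. Let $b$, $c$ and the bounds be arbitrary and fixed.

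Replace $A$ by $AU$, condition on $A$, and let $f$ be the indicator function of $\{\xi\mid A\xi=b\}$. Proposition 1 then applies to $\min\{c'x\mid Ax=b,\ x\in X\}$. Each solve is a weighted least squares problem. Assumption (B) asks that the program be feasible and have an optimal multiplier $\lambda$ with $|A'\lambda|\le R$. A right side $b=Ax_0$, with $x_0$ fixed, is handled by translating $X$.

*Absolute value penalties.* The optimality conditions for minimizing $f(Ux)+\sum_i\lambda_i|x_i-a_i|$, with $\lambda_i\ge0$, have the form (3) with $x$ and $s$ interchanged. The operator is $(\partial f)^{-1}$, the rectangle is $\prod_i[-\lambda_i,\lambda_i]$, and $c=-a$. A solve for the inverse operator is again a problem (2). Here (B) bounds the norm of a minimizer. The case $f(\xi)=\ell(A\xi)$, with any convex loss $\ell$ and $A$ as above, is included.

*Finite termination on the orthant.* The last result gives a quantitative counterpart to the finite identification of binding constraints in [1].

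**PROPOSITION 9.** *Let $f(\xi)=\frac12\xi'Q\xi-b'\xi$, scaled so that $|b|=1$ and $\kappa^{-1}I\preceq Q\preceq I$, and let $U$ be Haar. Given $\kappa$, the exact minimizer of $f(Ux)$ over $x\ge0$ can be found with probability at least $1-3\delta$ by solving $(\log(n\kappa/\delta))^{O(1)}$ linear systems.*

*Proof.* We have $|x^*|\le\kappa$ and $|s^*|\le\kappa+1$, so Proposition 1 applies with $X=[0,2\kappa]^n$. Put $a=\delta/(2n^2)$.

Except with probability $\delta$, all entries of $U'b$ and $U'Q^{-1}b$ have magnitude at least $a$. On this event $|x^*|\ge a$ if some variable is free, and $|s^*|\ge a/\kappa$ if some constraint binds.

For each fixed set of free variables, the law of the basic pair $(x,s)$ is invariant under separate rotations of the free and binding coordinates. That set is optimal when both blocks are positive. Conditionally on optimality, each block therefore has uniform direction in its positive orthant. Except with a further probability $\delta$, it follows that $\max\{x_i^*,s_i^*\}\ge a^2/\kappa$ for all $i$.

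By strong convexity, an $\varepsilon$-solution satisfies $|s-s^*|^2\le|x-x^*|^2\le\kappa(\kappa+2)\varepsilon$. For $\varepsilon=(\delta/n\kappa)^{O(1)}$, the binding set is thus $\{i\mid x_i<s_i\}$. One more linear system gives $x^*$. Q.E.D.
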